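\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Ba}{\mathbb{B}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Univariate reduction of robust shortfall risk]
{Univariate reduction of distributionally robust shortfall risk models with polynomial returns}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
This paper asks when the influence factors can be eliminated from a moment-based distributionally robust shortfall risk model.
The portfolio return is a polynomial in the factors.
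We call it reducible if its worst-case risk equals the one computed from its range and its own moments alone.
We classify reducible returns without any symmetry assumption on the moments.
An unbounded return that is reducible for an even number of its moments has degree at most two.
On an ellipsoid, a box or a sphere, reducibility at one sufficiently high order forces the return to be a Chebyshev polynomial of a member of an explicit list.
For the sphere, the list consists of the Cartan--M\"unzner polynomials of isoparametric hypersurfaces.
For ellipsoids and spheres, we find all factor laws that give reducibility at every order.
We also determine the nonlinear markets on these three supports in which every portfolio is reducible.
They are given by Clifford systems, so a Radon--Hurwitz number bounds their number of assets.
\end{abstract}

\maketitle

\section{Introduction}

Worst-case risk under moment information is best understood for a single random variable.
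Scarf \cite{Scarf} solved the basic mean-variance problem in closed form, and the theory of Markov and Krein \cite{KS} treats any number of moments.
Popescu \cite{Popescu} showed that linear portfolios can be brought into this setting.
Her projection property says that every law with the correct mean and variance is the law of the portfolio under some distribution with the prescribed mean vector and covariance matrix.
It was extended to symmetric, unimodal and log-concave families in \cite{Yu}.
Nonlinear portfolios are instead treated as multivariate problems.
Quadratic portfolios are studied by semidefinite programming in \cite{ZKR}.
Yang, Yang and Zhong \cite{YYZ} let the returns be arbitrary polynomials in influence factors, and they minimize the worst-case shortfall risk by Moment-SOS relaxations.
They also compare this model numerically with one that constrains the moments of the returns directly.
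That comparison suggests the following question.
\emph{When do the factor moments say nothing about the risk of a portfolio beyond the moments of its return?}

Let $\xi$ be the vector of factors, with values in a closed set $S\subseteq\re^p$.
Let $r=(r_1,\ldots,r_n)^\top$ be a vector of polynomial returns.
A portfolio $x$ in $X\coloneqq\{x\ge0: x_1+\cdots+x_n=1\}$ has the return
\[
q(\xi)\coloneqq x^\top r(\xi).
\]
We write $h\ge1$ for the least degree of a polynomial that agrees with $q$ on $S$, and we identify $q$ with such a polynomial.
Consider a level $\lambda>0$ and a nonconstant, nondecreasing loss $l(y)=\max_j\{\alpha_jy+\beta_j\}$ with finitely many pieces.
The robust shortfall risk of a family $\mc{C}$ of return laws is
\[
\rho(\mc{C})\coloneqq\inf\Big\{t\in\re:\ \sup_{\eta\in\mc{C}}\int l(-z-t)\dd\eta(z)\le\lambda\Big\}.
\]

Fix a \emph{nominal law} $\mu$ on $S$ and an order $d\ge2h$.
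We always assume that $\mu$ has finite moments of order $d$ and that the law $\tau\coloneqq q_\#\mu$ of the return has infinite support.
The \emph{factor model} uses the ambiguity set of \cite{YYZ} with exactly prescribed moments,
\[
\mc{M}_d\coloneqq\Big\{\nu\in\mc{P}(S):\ \int f\dd\nu=\int f\dd\mu\quad\forall f\in\re[\xi]_d\Big\}.
\]
It fixes the moments of the return up to the order $k\coloneqq\lfloor d/h\rfloor$.
Let $I$ be the smallest closed interval containing $q(S)$.
The \emph{return model} keeps only this information:
\[
\mc{N}_k\coloneqq\Big\{\eta\in\mc{P}(I):\ \int\omega\dd\eta=\int\omega\dd\tau\quad\forall\omega\in\re[z]_k\Big\}.
\]
Since $q_\#\mc{M}_d\subseteq\mc{N}_k$, we have
\begin{equation}\label{eq:compare}
\rho(q_\#\mc{M}_d)\le\rho(\mc{N}_k).
\end{equation}
We say that $q$ is \emph{reducible at order $d$} if equality holds in \eqref{eq:compare} for all $l$ and $\lambda$.
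Popescu's theorem gives reducibility for $h=1$, $d=2$ and $S=\re^p$.

Passing to the univariate moments of a polynomial is a known way of bounding probabilities and volumes \cite{JHW,HL}.
Cubature formulas are projected and lifted along special polynomial maps in \cite{Kuperberg}.
Averaging over the leaves of a singular Riemannian foliation of a sphere preserves polynomials and does not raise their degrees \cite{LR}.
This fact underlies the isoparametric examples below when $\mu$ is uniform.
The foliations attached to Clifford systems are studied in \cite{FKM,Radeschi}.
These works give bounds and constructions.
We know of no earlier work that determines the nonlinear polynomials for which the univariate bound is exact.

\subsection*{Contribution}
We answer the question for unbounded returns, for the two kinds of support used in the experiments of \cite{YYZ}, namely ellipsoids and boxes, and for spheres.
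The nominal law need not have any symmetry.
On the three compact supports, the main step shows that reducibility forces equality in Bernstein's inequality at almost every point.
Our results are the following.
\begin{itemize}
\item Let $q$ be nonlinear and unbounded on $S$, and let $d$ be a multiple of $2h$.
Then $q$ can be reducible only if it is a quadratic bounded on one side.
On $\re^p$, all such quadratics occur (Theorem~\ref{thm:unbounded}).

\item On an ellipsoid or a sphere, we list all $q$ that are reducible for some nondegenerate nominal law at one order $d\ge4h^2$, or at the order $3h-1$.
On the sphere, they are the Chebyshev polynomials of Cartan--M\"unzner polynomials.
A parallel result holds for boxes (Theorem~\ref{thm:main}).

\item On an ellipsoid or a sphere, we find all pairs $(q,\mu)$ that are reducible at every order (Theorem~\ref{thm:laws}).
For the uniform laws on spheres, the possible degrees of $q$ are exactly $1,2,3,4,6,8,12$.

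\item On the three compact supports, a nonlinear market with $n\ge2$ independent assets has only reducible portfolios, for some nondegenerate nominal law, exactly when it is a Clifford system on a sphere (Theorem~\ref{thm:market}).
\end{itemize}

Section~\ref{sc:pre} collects the classical results that we use.
Section~\ref{sc:trans} turns reducibility into a property of conditional moments.
Single portfolios are classified in Section~\ref{sc:class}, and markets in Section~\ref{sc:market}.
Section~\ref{sc:ex} contains examples, and Section~\ref{sc:con} states what remains open.

\section{Preliminaries}\label{sc:pre}

\subsection*{Notation}
We write $\re[\xi]_d$ for the polynomials of degree at most $d$, and $\mc{P}(S)$ for the probability measures on $S$.
The image of $\nu$ under $q$ is $q_\#\nu$.
The symbol $\E$ means expectation under $\mu$.
The Chebyshev polynomial $T_a$ is given by $T_a(\cos t)=\cos at$.
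The \emph{standard supports} are the unit ball $\Ba^p$ with $p\ge2$, the unit sphere $\Sp^{p-1}$ with $p\ge3$, and the box $[-1,1]^p$.
General ellipsoids and boxes are obtained by affine changes of $\xi$, which preserve reducibility.

We call $\mu$ \emph{nondegenerate} if every polynomial that vanishes $\mu$-almost everywhere vanishes on $S$.
On a standard support, this holds if $\mu$ has a density or full support.
Reducibility at order $d$ depends only on the moments of $\mu$ up to that order.
Every moment vector in the relative interior of the set of moment vectors comes from a nondegenerate law, because a small multiple of a law with full support can be split off from it.

\subsection{Quadrature rules}
We use three classical facts; see \cite[Chapter~II]{KS} and \cite[Section~1.4]{Gautschi}.
In the first two, $I=[-1,1]$.
\begin{itemize}
\item[(Q1)] The $j$th orthogonal polynomial of $\tau$ has $j$ simple zeros in $(-1,1)$.
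The interpolatory rule with these nodes has positive weights.

\item[(Q2)] Every $z\in I$ is an atom of some $\eta\in\mc{N}_k$ with at most $\lfloor k/2\rfloor+2$ atoms.
For $k=2$ and $z=\pm1$, one can take exactly two atoms.

\item[(Q3)] Let $I$ be unbounded and $k=2j$.
Put $K(z,y)=\sum_{i=0}^jp_i(z)p_i(y)$, where the $p_i$ are the orthonormal polynomials of $\tau$.
For $z\in I$ with $|z|$ large, some $\eta\in\mc{N}_k$ has mass $1/K(z,z)$ at $z$, and its other atoms are zeros of $K(z,\cdot)$.
\end{itemize}
The laws in (Q2) are the canonical representations.
The law in (Q3) is the Gauss--Radau rule of a finitely supported member of $\mc{N}_k$, with the fixed node $z$ outside the convex hull of its support.

\subsection{The Bernstein--Szeg\H{o} inequality}\label{ssc:BS}
Let $\phi$ be a real trigonometric polynomial of degree at most $h$ with $|\phi|\le1$. Then
\begin{equation}\label{eq:BS}
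\phi'(t)^2\le h^2\big(1-\phi(t)^2\big).
\end{equation}
If equality holds at one point where $|\phi|<1$, then $\phi(t)=\cos h(t-t_0)$ for some $t_0$ \cite[Theorem~5.1.3]{BE}.
For polynomials $f_1,f_2,f$, put
\[
\Gamma(f_1,f_2)\coloneqq\nabla f_1^\top\nabla f_2-(\xi^\top\nabla f_1)(\xi^\top\nabla f_2),\qquad\Gamma(f)\coloneqq\Gamma(f,f).
\]
On the sphere, $\Gamma(f)$ is the squared length of the tangential gradient.
We regard a function on $\Ba^p$ also as a function on $\Sp^p=\{(\xi,\zeta):|\xi|^2+\zeta^2=1\}$ that does not depend on $\zeta$.
Then $\Gamma$ has the same meaning there.
Applying \eqref{eq:BS} to great circles gives
\begin{equation}\label{eq:BSsphere}
0\le\Gamma(q)\le h^2(1-q^2)
\end{equation}
on the ball or the sphere, whenever $\deg q\le h$ and $|q|\le1$ on that set.
Suppose the upper bound is attained at a point of the sphere where $|q|<1$.
Then $q=\cos h(t-t_0)$ along the whole great circle tangent to the gradient at that point.

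\subsection{Isoparametric hypersurfaces}
Let $M$ be a hypersurface of a unit sphere, with unit normal $v$ at $u\in M$.
The normal circle at $u$ is $c(t)=u\cos t+v\sin t$.
If the principal curvatures at $u$, repeated by multiplicity, are $\cot\vartheta_i$, then the map $(u,t)\mapsto c(t)$ has the Jacobian
\begin{equation}\label{eq:jac}
\prod\nolimits_i\big|\sin(\vartheta_i-t)/\sin\vartheta_i\big|.
\end{equation}
The next theorem is due to M\"unzner \cite{Mu}, and its last sentence to Cartan \cite{Cartan}.
An exposition is given in \cite[Chapter~3]{CR}.

\begin{theorem}\label{thm:Mu}
Let $M$ be a connected hypersurface, not necessarily complete, of a unit sphere of dimension at least two.
Suppose its principal curvatures are constant and take $g$ distinct values.
Then $g\in\{1,2,3,4,6\}$.
The values are $\cot(\vartheta+j\pi/g)$ for $0\le j<g$, and their multiplicities satisfy $m_{j+2}=m_j$, with indices modulo $g$.
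There is a form $F$ of degree $g$ with $|\nabla F|^2=g^2|\xi|^{2g-2}$ such that $F=\cos g(\vartheta-t)$ on the normal circles of $M$.
The level sets of $F$ in the sphere are connected.
Those with $|F|<1$ are parallel hypersurfaces with constant principal curvatures and the same $g$ and multiplicities.
The sets $F^{-1}(\pm1)$ are submanifolds of codimension at least two.
For $g=3$, each of them is a real, complex, quaternionic or octonionic projective plane.
\end{theorem}

The form $F$ is called a \emph{Cartan--M\"unzner polynomial}.
For $g=1$, it is $v^\top\xi$ with $|v|=1$.
For $g=2$, it is $\xi^\top A\xi$, where $A$ is symmetric, $A^2$ is the identity, and both eigenspaces have dimension at least two.
Each of the five values of $g$ occurs with $m_0=m_1$ \cite[Chapter~3]{CR}.

\section{Transformation of the reduction problem}\label{sc:trans}

In this section, we translate the equality of two risk values into algebraic restrictions on $q$ and $\mu$.

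\subsection{From risks to measures}
A \emph{lift} of $\eta\in\mc{N}_k$ is a law $\nu\in\mc{M}_d$ with $q_\#\nu=\eta$.

\begin{lemma}\label{lem:lift}
The return $q$ is reducible at order $d$ if and only if $\mc{N}_k$ lies in the weak closure of $q_\#\mc{M}_d$.
For compact $S$, this means that every $\eta\in\mc{N}_k$ has a lift.
\end{lemma}

\begin{proof}
Let $\mc{C}$ be the weak closure.
Since $k\ge2$, it is convex and compact.
Its members have the mean of $\tau$, and their second moments are at most that of $\tau$.
Integrals of piecewise linear functions are continuous on $\mc{C}$.
Hence $\mc{N}_k\subseteq\mc{C}$ implies reducibility.

Conversely, let $q$ be reducible, and let $\phi$ be convex and piecewise linear.
Take $l(y)=\phi(-y)+c_1y+c_2$, with $c_1$ so large that all slopes are positive.
In both models, the worst-case expected loss is then continuous and strictly decreasing in $t$.
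Let $\lambda$ be its value at $t=0$ in the factor model, which is positive for large $c_2$.
Both risks are zero, so the return model has the same value at $t=0$.
The mean is fixed, and therefore
\[
\max_{\eta'\in\mc{C}}\int\phi\dd\eta'=\sup_{\eta\in\mc{N}_k}\int\phi\dd\eta .
\]
Fix $\eta\in\mc{N}_k$, and put $D_{\eta'}(y)=\int(z-y)_+\dd(\eta'-\eta)(z)$.
We apply the last equality to nonnegative combinations of the functions $(z-y)_+$.
By separation, for any finite set of points $y$ there is $\eta'\in\mc{C}$ with $D_{\eta'}\ge0$ on that set.
By compactness, one $\eta'$ works for all $y$.
As the means agree,
\[
\int_\re D_{\eta'}(y)\dd y=\frac12\int z^2\dd(\eta'-\eta)\le0 .
\]
Thus $D_{\eta'}=0$, which gives $\eta=\eta'\in\mc{C}$.
If $S$ is compact, then $q_\#\mc{M}_d$ is already closed.
\end{proof}

By Lemma~\ref{lem:lift}, reducibility is unchanged when $q$ is replaced by a nonconstant affine function of $q$.
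For compact $S$, we normalize $q$ so that $I=[-1,1]$, unless stated otherwise.

\subsection{Conditional moments}
In this subsection, $S$ is any compact set.

\begin{lemma}\label{lem:reg}
Let $q$ be reducible at order $d=kh+s$, where $0\le s<h$.
Then there are laws $\kappa_z$ on $S\cap q^{-1}(z)$, for $z\in I$, with the following property.
If $0\le2i<k$ and $\deg f\le ih+s$, then
\[
\int f\dd\kappa_z=R_if(z)\qquad\forall z\in I,
\]
where $R_if$ is the minimizer of $\E[(f-\omega(q))^2]$ over $\omega\in\re[z]_i$.
\end{lemma}

\begin{proof}
For $z\in I$, take $\eta_z$ from (Q2) and a lift $\nu_z$ of it.
Let $\kappa_z$ be $\nu_z$ conditioned on $q=z$.
Put $j=k-i$, so that $j>i$ and $j\ge\lfloor k/2\rfloor+1$.

Let $\Omega$ be the orthogonal complement of $\re[z]_i$ in $\re[z]_j\subseteq L^2(\tau)$.
It contains the $j$th orthogonal polynomial.
By (Q1), every $\omega\in\Omega$ close to that polynomial has $j$ simple zeros in $(-1,1)$ with positive interpolatory weights.
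Division by $\omega$ shows that this rule is exact up to degree $j+i=k$.
So it belongs to $\mc{N}_k$, and $\omega(q)$ vanishes almost everywhere under its lift.
Since $\deg(f\omega(q))\le d$, we get $\E[f\omega(q)]=0$.
This holds on an open subset of $\Omega$, hence on $\Omega$.
Consequently,
\begin{equation}\label{eq:orth}
\E[f\omega(q)]=\int(R_if)\,\omega\dd\tau\qquad\forall\omega\in\re[z]_j .
\end{equation}

The law $\eta_z$ has at most $j+1$ atoms.
Choose $\omega\in\re[z]_j$ equal to $1$ at $z$ and to $0$ at the other atoms.
The left side of \eqref{eq:orth} can be computed with $\nu_z$, and it equals $\eta_z(\{z\})\int f\dd\kappa_z$.
The right side can be computed with $\eta_z$, and it equals $\eta_z(\{z\})R_if(z)$.
\end{proof}

A family of laws $\kappa_z$ on $S\cap q^{-1}(z)$, $z\in I$, is called a \emph{polynomial kernel} if, for every polynomial $f$, the integral $\int f\dd\kappa_z$ is a polynomial in $z$ of degree at most $(\deg f)/h$.

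\begin{theorem}\label{thm:kernel}
The return $q$ is reducible at every order $d\ge2h$ if and only if $\mu=\int\kappa_z\dd\tau(z)$ for a polynomial kernel.
\end{theorem}

\begin{proof}
Given such a kernel, $\int\kappa_z\dd\eta(z)$ is a lift of $\eta\in\mc{N}_k$.
Conversely, apply Lemma~\ref{lem:reg} with $s=h-1$ and let $k\to\infty$.
For fixed $f$ and $i=\lfloor(\deg f)/h\rfloor$, the integral $\int f\dd\kappa_z$ equals $R_if(z)$ for all large $k$.
So the laws $\kappa_z$ converge weakly to a polynomial kernel.
The identities $\int R_if\dd\tau=\E f$ show that its mixture is $\mu$.
\end{proof}

The next lemma needs reducibility at only one order.

\begin{lemma}\label{lem:defect}
Let $b\ge1$ be an integer, and let $G$ be a polynomial with
\[
\deg G<2bh,\qquad 0\le G\le C(1-q^2)^b\ \text{ on }S
\]
for some constant $C$.
If $q$ is reducible at some order $d\ge4bh^2$, then $G=0$ $\mu$-almost everywhere.
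For $b=1$, the same holds if $q$ is reducible at the order $3h-1$.
\end{lemma}

\begin{proof}
Put $i=2bh-1$. Then $\deg G^h\le ih$ and $2i<k$.
Lemma~\ref{lem:reg} gives
\[
0\le R_i(G^h)(z)\le C^h(1-z^2)^{bh}\qquad\forall z\in[-1,1].
\]
Thus $R_i(G^h)$ has zeros of total multiplicity at least $2bh>i$.
It vanishes identically, and so $\E[G^h]=0$.

Now let $b=1$ and $d=3h-1$, so that $k=2$.
By (Q2), the set $\mc{N}_2$ contains laws with the supports $\{z_-,1\}$ and $\{-1,z_+\}$.
Here $z_-<\E q<z_+$.
The polynomial $(q-z_\pm)G$ has degree at most $d$, and it vanishes almost everywhere under the corresponding lift.
Hence $\E[(q-z_\pm)G]=0$.
Subtracting these two equations gives $\E G=0$.
\end{proof}

\section{Classification of reducible portfolios}\label{sc:class}

\subsection{Unbounded returns}
The first result applies already at $d=2h$, where the return model uses only the range, the mean and the variance.

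\begin{theorem}\label{thm:unbounded}
Let $h\ge2$, let $q$ be unbounded on the closed set $S$, and let $d=2jh$ with $j\ge1$.
If $q$ is reducible at order $d$, then $h=2$ and $q$ is bounded above or below on $S$.
Conversely, every quadratic on $S=\re^p$ that is bounded on one side is reducible at all these orders for a suitable Gaussian nominal law.
\end{theorem}

\begin{proof}
Take $z\in I$ with $|z|$ large, and take $\eta$ from (Q3).
By Lemma~\ref{lem:lift}, there are $\nu_i\in\mc{M}_d$ with $q_\#\nu_i\to\eta$.
After passing to a subsequence, $\nu_i\to\nu$ weakly, where $q_\#\nu=\eta$ and $\int|\xi|^d\dd\nu\le\E|\xi|^d$.
The function $q^{2j}$ is uniformly integrable along the sequence, because its integrals under $\nu_i$ and $\nu$ agree.
Hence so is $K(z,q)^2$.
The integrals of $|\xi|^4$ are constant, as $d\ge4$.
By the Cauchy--Schwarz inequality, $|\xi|^2K(z,q)$ is uniformly integrable too.
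Let $\kappa_z$ be $\nu$ conditioned on $q=z$. We obtain
\[
\int|\xi|^2\dd\kappa_z=\int|\xi|^2K(z,q)\dd\nu=\E\big[|\xi|^2K(z,q)\big]\eqqcolon\varphi(z).
\]
The function $\varphi$ is a polynomial.
On $q^{-1}(z)$ we have $|\xi|^2\ge c|z|^{2/h}$ with a constant $c>0$, so $\varphi(z)\ge c|z|^{2/h}$.
On the other hand, Jensen's inequality gives
\[
\varphi(z)^{jh}\le\int|\xi|^d\dd\kappa_z\le K(z,z)\,\E|\xi|^d=O(|z|^{2j}).
\]
Therefore $\deg\varphi=2/h$, which forces $h=2$.
A polynomial of degree one is not positive at both ends of the line, so $I\ne\re$.

For the converse, affine changes of $\xi$ and $q$ give $q=|\xi'|^2$, where $\xi=(\xi',\xi'')$.
Let $\mu$ be standard Gaussian, and let $\kappa_z$ be the law of $(\sqrt z\,\xi'/|\xi'|,\xi'')$ under $\mu$.
Then $\mu=\int\kappa_z\dd\tau$, and $\int f\dd\kappa_z$ is a polynomial of degree at most $(\deg f)/2$.
So $\int\kappa_z\dd\eta$ is a lift of any $\eta\in\mc{N}_k$.
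\end{proof}

\subsection{Ellipsoids, spheres and boxes}
We begin with a construction that works for every compact $S$.
A \emph{Chebyshev ellipse} of $q$ is a curve $c(t)=u\cos t+v\sin t$ in $S$, possibly degenerate, such that
\[
q(c(t))=\cos ht\qquad\forall t\in\re .
\]
These curves form a compact set $\mc{E}(q)$.
For $c\in\mc{E}(q)$ and $z=\cos\psi$, put
\[
\kappa^c_z\coloneqq\frac1{2h}\sum_{j=1}^h\big(\delta_{c((2\pi j+\psi)/h)}+\delta_{c((2\pi j-\psi)/h)}\big).
\]
Given a probability measure $\sigma$ on $\mc{E}(q)$, consider the nominal law
\begin{equation}\label{eq:mix}
\mu=\iint\kappa^c_z\dd\sigma(c)\dd\tau(z).
\end{equation}
In words, the return $z$ and the ellipse $c$ are drawn independently.
Then $t$ is drawn uniformly among the solutions of $\cos ht=z$, and $\xi=c(t)$.

\begin{lemma}\label{lem:suff}
If $\mu$ has the form \eqref{eq:mix}, then $q$ is reducible at every order.
\end{lemma}

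\begin{proof}
Write $f(c(t))=\sum_{|j|\le\deg f}f_je^{\ii jt}$.
Then $\int f\dd\kappa_z^c=\sum_jf_{jh}T_{|j|}(z)$, which has degree at most $(\deg f)/h$.
So $\int\kappa_z^c\dd\sigma(c)$ is a polynomial kernel, and Theorem~\ref{thm:kernel} applies.
\end{proof}

We next solve the equality case of \eqref{eq:BSsphere}.
The link between equations of this kind and isoparametric hypersurfaces is known \cite{Wang,Miyaoka}.
We give a direct proof of the form that we need.

\begin{lemma}\label{lem:eik}
Let $q$ be a polynomial of degree at most $h$ that is nonconstant on a unit sphere of dimension at least two.
Suppose that on this sphere
\begin{equation}\label{eq:eik}
\Gamma(q)=h^2(1-q^2).
\end{equation}
Then $q=\pm T_a(F)$ on the sphere, where $F$ is a Cartan--M\"unzner polynomial of degree $g$ and $h=ag$.
\end{lemma}

\begin{proof}
The equation implies $|q|\le1$.
Let $M$ be a small connected piece of a level set $\{q=\cos ht_0\}$ with $0<t_0<\pi/h$, oriented by the gradient.
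By Subsection~\ref{ssc:BS}, $q$ equals $\phi(t)\coloneqq\cos h(t_0-t)$ on every normal circle $c$ of $M$.
By \eqref{eq:jac}, the spherical Laplacian satisfies
\[
(\Delta q)(c(t))=\phi''(t)+\phi'(t)\sum\nolimits_i\cot(t-\vartheta_i)
\]
for small $t$.
The left side is a trigonometric polynomial, so the right side has no poles.
All residues of the sum are positive.
Hence $\phi'(\vartheta_i)=0$, that is, $\vartheta_i\in t_0+(\pi/h)\mathbb{Z}$ for all $i$.
By continuity, the principal curvatures of $M$ are constant.

Take $g$, $\vartheta$ and $F$ from Theorem~\ref{thm:Mu}.
All the numbers $\vartheta+j\pi/g$ lie in $t_0+(\pi/h)\mathbb{Z}$.
Thus $a=h/g$ is an integer and $\phi(t)=\pm\cos ag(\vartheta-t)$.
So $q=\pm T_a(F)$ on an open subset of the sphere, and therefore on all of it.
\end{proof}

The \emph{basic polynomials} of the standard supports are listed below, together with the orders that we call \emph{admissible} for the degree $h$.
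Here $v$ is a unit vector and $P$ is a nonzero orthogonal projection.
\[
\begin{array}{lll}
\text{support}&\text{basic polynomials}&\text{admissible orders}\\ \hline
\Ba^p& v^\top\xi\ \text{ and }\ 2|P\xi|^2-1& d=3h-1\ \text{ or }\ d\ge4h^2\\
\Sp^{p-1}&\text{Cartan--M\"unzner polynomials}& d=3h-1\ \text{ or }\ d\ge4h^2\\
{[-1,1]^p}&\xi_1,\ldots,\xi_p& d\ge2^{p+1}h^2
\end{array}
\]

\begin{theorem}\label{thm:main}
Let $S$ be a standard support, and let $q$ have degree $h$ and range $[-1,1]$ on $S$.
The following are equivalent.
\begin{itemize}
\item[(i)] For some nondegenerate nominal law, $q$ is reducible at some admissible order.
\item[(ii)] For some nominal law with full support, $q$ is reducible at every order.
\item[(iii)] On $S$, we have $q=\pm T_a(F)$ for an integer $a\ge1$ and a basic polynomial $F$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i).
Assume (iii).
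The Chebyshev ellipses of $F$ cover $S$.
On the sphere, take the normal circles.
On the ball, take $u\cos t+w\sin t$ with $|w|\le1$.
Here $u=v$ and $w\perp v$ if $F=v^\top\xi$, while $u=Pu$, $|u|=1$ and $Pw=0$ if $F=2|P\xi|^2-1$.
On the box, take $(\cos(t+\theta_1),\ldots,\cos(t+\theta_p))$, with $\theta_i=0$ if $F=\xi_i$.
Restriction to one of these curves shows that $h=a\deg F$.
After a shift of $t$, they are Chebyshev ellipses of $q$.
Choose $\sigma$ and $\tau$ with full supports in \eqref{eq:mix}.
Then $\mu$ has full support, and Lemma~\ref{lem:suff} gives (ii).
It remains to derive (iii) from (i).

\emph{The sphere.}
Put $G=h^2(1-q^2)-\Gamma(q)$.
By Euler's identity, its terms of degree $2h$ cancel.
By \eqref{eq:BSsphere}, we have $0\le G\le h^2(1-q^2)$ on $S$.
Lemma~\ref{lem:defect} and nondegeneracy give $G=0$ on $S$.
Now Lemma~\ref{lem:eik} gives (iii).

\emph{The ball.}
The same $G$ yields \eqref{eq:eik} on $\Ba^p$, and hence on $\Sp^p$.
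So $q=\pm T_a(F)$ for a Cartan--M\"unzner polynomial $F(\xi,\zeta)$ of some degree $g$.
The reflection $\iota:\zeta\mapsto-\zeta$ preserves $q$.
The two sets $F^{-1}(\pm1)$ are the only components of $\{|q|=1\}$ that are not hypersurfaces, so $\iota$ permutes them.
Since $\pm F$ is the cosine of $g$ times the distance to $F^{-1}(\pm1)$, we get $F\circ\iota=F$ or $F\circ\iota=-F$.

In the second case, the equator $\Sigma=\{\zeta=0\}$ is a level set of $F$.
Then $g=1$, $F=\pm\zeta$, and $a$ is even.
Hence $q=\pm T_{a/2}(2|\xi|^2-1)$.

In the first case, choose a point of $\Sigma$ with $|F|<1$.
One exists because $F^{-1}(\pm1)$ have codimension at least two.
Let $M$ be the level set of $F$ through this point.
By symmetry, $M$ meets $\Sigma$ orthogonally, and $\partial_\zeta$ is a principal direction along $M'=M\cap\Sigma$.
So the principal curvatures of $M'$ in $\Sigma$ are those of $M$, with one multiplicity lowered by one.
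They are constant on a component of $M'$, where they take $g'\in\{g-1,g\}$ values.

Suppose $g\ge3$.
The sum $\sum_jm_je^{2\ii(\vartheta+j\pi/g)}$ is then zero, because the shift $j\mapsto j+2$ multiplies it by $e^{4\pi\ii/g}\ne1$.
The corresponding sum for $M'$ therefore has modulus one.
The same argument, applied to $M'$, now forces $g'\le2$.
So $g=3$ and $g'=2$.
But the two remaining angles differ by $\pi/3$ or $2\pi/3$, whereas Theorem~\ref{thm:Mu} requires $\pi/2$.
Thus $g\le2$.
If $g=1$, then $F=v^\top\xi$.
If $g=2$, then the $\zeta$-axis lies in an eigenspace of the matrix of $F$, and $F=\pm(2|P\xi|^2-1)$ on $\Sp^p$.

\emph{The box.}
Write $\xi_i=\cos\theta_i$ and $y_i=\sin\theta_i$.
For $\epsilon\in\{\pm1\}^p$, put
\[
G_\epsilon=h^2(1-q^2)-\Big(\sum_{i=1}^p\epsilon_iy_i\,\partial_iq\Big)^2,\qquad G=\prod_{\epsilon:\,\epsilon_1=1}G_\epsilon .
\]
Applying \eqref{eq:BS} on the line $\theta+t\epsilon$ gives $0\le G_\epsilon\le h^2(1-q^2)$.
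The product has $b=2^{p-1}$ factors, and it is even in each $y_i$.
With $y_i^2=1-\xi_i^2$, it becomes a polynomial in $\xi$ of degree at most $2bh$.
Its part of degree $2bh$ is obtained by taking the part of degree $2h$ of each factor and setting $y=\ii\xi$.
For $\epsilon=(1,\ldots,1)$, this gives zero by Euler's identity.
Hence $\deg G<2bh$, and Lemma~\ref{lem:defect} gives $G=0$.

By analyticity in $\theta$, one factor $G_\epsilon$ vanishes identically.
Changing signs of the $\theta_i$ shows that all of them do.
Comparing the coefficients of $\epsilon_i\epsilon_j$ gives $\partial_iq\,\partial_jq=0$ for $i\ne j$.
So $q$ depends on a single variable $\xi_i$.
As a function of $\theta_i$, it is even and attains equality in \eqref{eq:BS}.
Therefore $q=\pm T_h(\xi_i)$.
\end{proof}

\subsection{The nominal laws}
On the ball and the sphere, the construction \eqref{eq:mix} is the only one.
The next result does not assume nondegeneracy.

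\begin{theorem}\label{thm:laws}
Let $S$ be $\Ba^p$ or $\Sp^{p-1}$.
Then $q$ is reducible at every order if and only if $\mu$ has the form \eqref{eq:mix}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:suff} and Theorem~\ref{thm:kernel}, it suffices to write every polynomial kernel as $\kappa_z=\int\kappa_z^c\dd\sigma(c)$.
A polynomial kernel on $\Ba^p$ gives one on $\Sp^p$, by attaching the coordinate $\pm\sqrt{1-|\xi|^2}$ with an independent fair sign.
Great circles project to ellipses, so we may work on a sphere.

Let $G=h^2(1-q^2)-\Gamma(q)$.
The function $\int G\dd\kappa_z$ is affine and vanishes at $z=\pm1$.
Hence $G=0$ on the support of every $\kappa_z$.
Let $|z|<1$.
By Subsection~\ref{ssc:BS}, the great circle tangent to the gradient at a point $\xi$ of this support is a Chebyshev ellipse, once it is suitably parametrized.
The orthogonal projection onto its plane is
\[
\Pi(\xi)=-\frac{(\xi\nabla q^\top-\nabla q\,\xi^\top)^2}{h^2(1-q^2)} .
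\]
The entries of the numerator have degree at most $2h$.

Let $f$ be a polynomial, and let $W$ be a monomial of degree $b$ in the entries of $\Pi$.
Then $(1-z^2)^b\int fW(\Pi)\dd\kappa_z$ is a polynomial in $z$ of degree at most $2b+(\deg f)/h$.
The integral is bounded on $(-1,1)$.
Therefore
\begin{equation}\label{eq:fW}
\int fW(\Pi)\dd\kappa_z\ \text{ is a polynomial of degree at most }(\deg f)/h .
\end{equation}
Taking $f=1$ shows that the law $\sigma'$ of $\Pi$ under $\kappa_z$ does not depend on $z$.
For rational $z\in(-1,1)$, disintegrate $\kappa_z=\int\kappa_{z,\Pi}\dd\sigma'(\Pi)$.
Consider a divided difference of $z\mapsto\int f\dd\kappa_{z,\Pi}$ of order greater than $(\deg f)/h$.
It is a bounded function of $\Pi$, and it is orthogonal to every $W$ by \eqref{eq:fW}.
So it vanishes almost everywhere.
There are countably many such conditions for monomials $f$.
Hence, for almost every $\Pi$ and all $f$, the integral $\int f\dd\kappa_{z,\Pi}$ agrees at rational $z$ with a polynomial of degree at most $(\deg f)/h$.

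Fix such a $\Pi$, and parametrize its circle so that $q=\cos ht$.
For $|j|<h$, the integral $\gamma_j$ of $e^{\ii jt}$ does not depend on $z$.
The integral of $e^{\ii jt}\sin ht$ is affine in $z$ and bounded by $\sqrt{1-z^2}$, so it is zero.
For $0<j<h$, the identity
\[
e^{\ii(j-h)t}=e^{\ii jt}(\cos ht-\ii\sin ht)
\]
now gives $\gamma_{j-h}=z\gamma_j$ for all these $z$.
Thus $\gamma_j=0$.
The functions $e^{\ii jt}$ and $e^{\ii jt}\sin ht$ with $0\le j<h$ form a basis of the functions on the $2h$ solutions of $\cos ht=z$.
So $\kappa_{z,\Pi}$ is uniform on these solutions.

Let $\sigma$ be obtained by drawing $\Pi$ from $\sigma'$ and then drawing one of its $2h$ Chebyshev parametrizations uniformly.
We have shown $\kappa_z=\int\kappa_z^c\dd\sigma(c)$ for rational $z\in(-1,1)$.
Both sides are weakly continuous in $z$, so they agree on $[-1,1]$.
\end{proof}

\begin{corollary}\label{cor:uniform}
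Let $\mu$ be uniform on $\Sp^{p-1}$, with $p\ge3$.
Then $q$ is reducible at every order if and only if $q=\pm F$ for a Cartan--M\"unzner polynomial $F$, or $q=\pm T_2(F)$ for one with $m_0=m_1$.
As $p$ varies, the degrees that occur are exactly $1,2,3,4,6,8,12$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, we only need to consider $q=\pm T_a(F)$.
Its Chebyshev ellipses are the normal circles, and almost every point lies on exactly one of them.
Parametrize them so that $F=\cos gt$.
By \eqref{eq:jac}, the conditional density of $\mu$ on each circle is proportional to
\[
J(t)=\prod_{j=0}^{g-1}|\sin(t+j\pi/g)|^{m_j}.
\]
This function is even and $2\pi/g$-periodic.
So \eqref{eq:mix} holds exactly when $J$ is $2\pi/(ag)$-periodic.
The zeros of $J$ are the multiples of $\pi/g$, and their orders alternate between $m_0$ and $m_1$.
The condition therefore means that $a=1$, or that $a=2$ and $m_0=m_1$.
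\end{proof}

\section{Reducible markets}\label{sc:market}

To eliminate the factors from the portfolio problem, one needs every portfolio to be reducible.
Symmetric matrices $A_1,\ldots,A_n$ form a \emph{Clifford system} if $A_iA_j+A_jA_i$ equals $2\delta_{ij}$ times the identity.
For $n\ge2$, such a system exists on $\re^p$ exactly when $p$ is even and $n\le\varrho(p/2)+1$; see \cite{FKM}.
Here $\varrho$ is the Radon--Hurwitz function, given by $\varrho(2^{4i+j}u)=8i+2^j$ for odd $u$ and $0\le j\le3$.
We also use Wood's theorem that all polynomial maps $\Sp^4\to\Sp^3$ are constant \cite{Wood}.
By restriction to great spheres, so are all polynomial maps $\Sp^N\to\Sp^2$ with $N\ge4$.

\begin{theorem}\label{thm:market}
Let $S$ be a standard support, and let $1,r_1,\ldots,r_n$ be linearly independent on $S$, with $n\ge2$.
Suppose the largest degree $h$ of the $r_i$ is at least two.
The following are equivalent.
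\begin{itemize}
\item[(i)] For some nondegenerate nominal law and some order admissible for $h$, the return $x^\top r$ is reducible for every $x\in X$.
\item[(ii)] The support is a sphere, and after an invertible affine change of $r$ we have $r_i=\xi^\top A_i\xi$ for a Clifford system.
\end{itemize}
In that case $h=2$, $p$ is even and $n\le\varrho(p/2)+1$.
Moreover, under the uniform law all portfolios are reducible at every order.
\end{theorem}

\begin{proof}
Assume (ii).
For $|x|=1$, the matrix $\sum x_iA_i$ is an involution with trace zero.
Its eigenspaces have dimension $p/2\ge2$, so $x^\top r$ is a Cartan--M\"unzner polynomial.
Corollary~\ref{cor:uniform} gives the last assertion, and hence (i).

Assume (i).
Then $q_x\coloneqq x^\top r$ is reducible and has degree $h$ for all $x$ in a nonempty open set $U\subseteq\re^n$.
On the box, Theorem~\ref{thm:main} would place $U$ in a finite union of lines, which is impossible.
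On the ball, we pass to $\Sp^p$.
So we work on a sphere of dimension $N\ge2$.

Let $\gamma(x)$ be the midpoint of the range of $q_x$.
By \eqref{eq:eik}, the function
\[
\Gamma(q_x)+h^2q_x^2-2h^2\gamma(x)q_x
\]
is constant on the sphere for each $x\in U$.
Apply a linear functional that sends $r_i$ to $1$ and annihilates the constants and the other $r_j$.
It follows that $\gamma(x)x_i$ agrees on $U$ with a quadratic form $Q_i(x)$.
Since $x_2Q_1=x_1Q_2$, the function $\gamma$ is linear on $U$.
After subtracting constants from the $r_i$, we have $\gamma=0$ there.
Then $\Gamma(q_x)+h^2q_x^2$ is constant on the sphere for $x\in U$, and hence for all $x$.
It is a positive definite quadratic form in $x$.
A linear change of $r$ now gives
\begin{equation}\label{eq:polar}
\Gamma(r_i,r_j)=h^2(\delta_{ij}-r_ir_j).
\end{equation}

We claim that $h=2$.
Put $Q=2(r_1^2+r_2^2)-1$.
From \eqref{eq:polar} we get $\Gamma(Q)=(2h)^2(1-Q^2)$, and in particular $r_1^2+r_2^2\le1$.
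If $Q$ were constant, it would equal $1$.
The argument of $r_1+\ii r_2$ would then be a smooth function on the simply connected sphere whose gradient has length $h$ everywhere.
This fails at a maximum.
So Lemma~\ref{lem:eik} gives $Q=\pm T_b(H)$ for a Cartan--M\"unzner polynomial $H$ of degree $2h/b$.

By \eqref{eq:polar}, the set $\{Q=-1\}=\{r_1=r_2=0\}$ has codimension two.
Hence $\pm T_b$ does not take the value $-1$ in $(-1,1)$.
This leaves the cases $Q=1-2H^2$ and $Q=\pm H$.
In the first case, $(r_1,r_2,H)$ is a nonconstant polynomial map to $\Sp^2$, so $N\le3$.
The level hypersurfaces of $H$ have $h$ distinct principal curvatures, and thus $h\le N-1\le2$.
In the second case, $2h\le6$.

It remains to exclude $Q=\pm H$ with $h=3$.
Here the set $\{Q=1\}$ contains no hypersurface, and neither does its subset $\{|r_1|=1\}$.
By Lemma~\ref{lem:eik}, $r_1$ is then a Cartan--M\"unzner cubic up to sign.
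So $M=r_1^{-1}(1)$ is a projective plane.
At $u\in M$ we have $r_2=0$, and the tangential gradient of $r_2$ is $3v(u)$ with a unit vector $v(u)$.
On the circle $u\cos t+v(u)\sin t$, we have $r_2=\sin3t$ and hence $|r_1|\le|\cos3t|$.
Since $r_1$ has degree three and $r_1(u)=1$, it equals $\cos3t$ on this circle.
Therefore
\[
u\longmapsto u\cos\tfrac{2\pi}3+v(u)\sin\tfrac{2\pi}3
\]
is a continuous map from $M$ to itself without fixed points.
However, $H^*(M;\mathbb{Z}_2)=\mathbb{Z}_2[\chi]/(\chi^3)$.
A map that sends $\chi$ to $\varepsilon\chi$ has the Lefschetz number $1+\varepsilon+\varepsilon^2=1$ modulo $2$, so it has a fixed point.
This contradiction proves the claim.

For $|x|=1$, \eqref{eq:polar} and Lemma~\ref{lem:eik} now show that $q_x$ agrees on the sphere with a quadratic form whose matrix is an involution.
That matrix is linear in $x$, so we obtain a Clifford system.
If $S$ were the ball, the $\zeta$-axis would be spanned by a common eigenvector of $A_1$ and $A_2$.
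Invertible anticommuting matrices have no common eigenvector.
Hence $S$ is a sphere.
\end{proof}

We add a consequence for the relaxations of \cite{YYZ}.
Let $\mathrm{QM}_N$ be the quadratic module truncated at degree $2N$.
Its generators are $1-|\xi|^2$ for the ball, $\pm(1-|\xi|^2)$ for the sphere, and the polynomials $1-\xi_i^2$ for the box.
For a fixed portfolio, the SOS approximation of order $N$ minimizes $t$ subject to
\begin{equation}\label{eq:sos}
w\in\re[\xi]_d,\quad\E w\ge0,\quad\lambda+\alpha_j(q+t)-\beta_j-w\in\mathrm{QM}_N\quad\forall j .
\end{equation}

\begin{corollary}
Let $q$ be as in Theorem~\ref{thm:main}\,(iii), and let it be reducible at an order $d$ for which $k$ is even.
Then \eqref{eq:sos} gives the exact risk $\rho(q_\#\mc{M}_d)$ at the initial order $N=\lceil d/2\rceil$.
\end{corollary}

\begin{proof}
Every $t$ feasible in \eqref{eq:sos} is feasible in the factor model.
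Conversely, let $t$ be feasible in the return model.
The moment vector of $\tau$ is an interior one, so duality gives $\omega\in\re[z]_k$ with $\int\omega\dd\tau\ge0$ and $\lambda+\alpha_j(z+t)-\beta_j-\omega\ge0$ on $[-1,1]$.
By the Markov--Luk\'acs theorem, each of these polynomials equals $s_0+(1-z^2)s_1$, with sums of squares $s_0,s_1$ of degrees at most $k$ and $k-2$.
On the ball,
\[
h^2(1-q^2)=\Gamma(q)=(1-|\xi|^2)|\nabla q|^2+\sum_{i<j}(\xi_i\partial_jq-\xi_j\partial_iq)^2 .
\]
On the sphere, this holds up to a multiple of $1-|\xi|^2$ of degree at most $2h$.
On the box, $h^2(1-q^2)=(1-\xi_i^2)(\partial_iq)^2$.
In each case $1-q^2\in\mathrm{QM}_h$.
Thus $w=\omega(q)$ satisfies \eqref{eq:sos}, and reducibility completes the proof.
\end{proof}

\section{Examples}\label{sc:ex}

The first two examples use $l(y)=\max\{y,0\}$.
For the laws on $\re$ with mean $m$ and variance $V$, Scarf's bound \cite{Scarf} gives the robust shortfall risk
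\begin{equation}\label{eq:scarf}
t=-m+\frac{V}{4\lambda}-\lambda .
\end{equation}
The worst case is attained by a law on the two points $-t\pm\sqrt{V+(t+m)^2}$.

\begin{example}
Let $\mu$ be standard Gaussian on $S=\re^2$, with $q=\xi_1\xi_2$ and $d=4$.
By Theorem~\ref{thm:unbounded}, $q$ is not reducible.
The gap can be large.
We have $q\ge-(\xi_1-\xi_2)^2/4$, and the right side has mean $-1/2$ and variance $1/2$ under every law in $\mc{M}_4$.
So \eqref{eq:scarf} gives
\[
\rho(q_\#\mc{M}_4)\le\frac12+\frac1{8\lambda}-\lambda,\qquad\rho(\mc{N}_2)=\frac1{4\lambda}-\lambda .
\]
For $\lambda=0.01$, the right sides are $12.99$ and $24.99$.
\end{example}

\begin{example}
Identify $\Sp^4$ with the traceless symmetric $3\times3$ matrices $\xi$ satisfying $\operatorname{tr}\xi^2=1$, and let $\mu$ be uniform.
The return $q=3\sqrt6\det\xi$ is Cartan's cubic with $m_0=m_1=1$.
It is reducible at every order by Corollary~\ref{cor:uniform}.
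Here $J(t)$ is proportional to $|\sin3t|$, so $q$ is uniform on $[-1,1]$.
For $1/6\le\lambda\le1/2$, Scarf's two points lie in $[-1,1]$.
For these levels and $d=6,7,8$, the five-factor model has the exact risk
\[
\rho(q_\#\mc{M}_d)=\frac1{12\lambda}-\lambda .
\]
\end{example}

\begin{example}
In \cite[Example~5.2]{YYZ}, five quadratic returns are fitted to stock data on an ellipsoid in $\re^4$.
The reported optimal return is $q=0.5902\,r_1+0.4098\,r_3$.
Its coefficient of $\xi_1^2$ is negative, and its coefficient of $\xi_3^2$ is positive.
Every quadratic allowed on the ball by Theorem~\ref{thm:main} has a semidefinite Hessian.
Hence, for any nondegenerate nominal law and for $d=5$ or $d\ge16$, the inequality \eqref{eq:compare} is strict for some loss and level.
\end{example}

The last example shows that Theorem~\ref{thm:main} needs some restriction on the order.

\begin{example}\label{ex:tetra}
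Let $S=\Sp^2$, $q=3\sqrt3\,\xi_1\xi_2\xi_3$ and $d=2h=6$.
The basic polynomials of $\Sp^2$ are linear, so $q$ is not of the form $\pm T_a(F)$.
Consider the group generated by permutations and even sign changes of the coordinates.
On $\Sp^2$, its invariants of degree at most six are spanned by $1,q,q^2$ and $u=\sum_i\xi_i^4$.

The function $u$ equals $1$ at $(1,0,0)$ and $1/2$ at $(1,1,0)/\sqrt2$.
Near both points, $q$ takes both signs.
So there is $\delta>0$ such that each fiber $q^{-1}(z)$ with $|z|\le\delta$ has a point with $u\ge0.9$ and a point with $u\le0.6$.
Mixing the uniform laws on the orbits of the two points with a little of the uniform law on $\Sp^2$, we get an invariant $\mu$ with full support, $\E u=3/4$ and $\E q^2\le\delta^2/10$.

Every $\eta\in\mc{N}_2$ gives mass at least $0.9$ to $[-\delta,\delta]$.
So $\eta$ is the image of an invariant law with $\int u\le0.64$, and of another with $\int u\ge0.81$.
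A mixture of these two laws is a lift of $\eta$.
Thus $q$ is reducible at order six.
\end{example}

\section{Conclusions}\label{sc:con}

We have studied when a polynomial factor model gives the same robust shortfall risk as the univariate model of its return.
On ellipsoids, spheres and boxes, at any admissible order, the returns for which this can happen with nondegenerate moments are exactly the Chebyshev polynomials of basic polynomials, up to affine changes.
For every other return, the factor moments give a strictly smaller risk for some loss and level.
On these supports, Clifford systems are the only nonlinear markets with at least two independent assets from which the factors can be removed altogether.

Our results concern exactly prescribed moments, and they leave the orders that are not admissible unclassified.
Example~\ref{ex:tetra} shows that further returns appear at $d=2h$.
We do not know whether the bound $4h^2$ can be replaced by one that is linear in $h$, or whether the bound for the box can be made independent of $p$.

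\end{document}
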